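# A Computability Dichotomy for Lipschitz Decision Networks with Continuous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the optimal expected value of a decision network with continuous variables can be computed at all. Random and decision variables range over $[0,1]$, the tables are Lipschitz, and conditional probabilities are available to any accuracy in the Wasserstein distance.

Zhang, Qi and Poole (1993) evaluate finite, smooth, stepwise-decomposable networks. They remove the smoothness assumption by arc reversal, and they remark that most of their results carry over to continuous variables. We show that, in the setting above, these two extensions cannot be combined.

We define a condition on arbitrary skeletons, called weak smoothness, that can be tested in polynomial time. Over a weakly smooth skeleton, the optimal expected value is computable and is a Lipschitz function of the tables. Over every other skeleton it is discontinuous, and some computable network has an uncomputable optimal expected value. For a stepwise decomposition that satisfies an irredundancy condition, weak smoothness is the same as smoothness. We also determine, for each network in this setting, exactly which values survive in the limit of vanishing perturbations.

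**Key words:** decision networks, influence diagrams, continuous variables, smoothness, computability, evaluation.

## 1 Introduction

Decision networks, as defined by Zhang, Qi and Poole (1993), are influence diagrams that may have unordered decisions, forgetting, and several value nodes. Their procedure EVALUATE solves a stepwise-decomposable network one tail at a time. It needs the network to be *smooth*, meaning that no arc leads from the part downstream of a decision back into that decision's parents.

With finite frames, smoothness is a convenience, because arc reversal can establish it. The same paper suggests that finite frames are also largely a convenience. One might therefore hope to evaluate non-smooth networks with continuous variables, at least approximately and at least when their tables are Lipschitz.

We determine how far this hope goes. For Lipschitz networks whose variables all range over $[0,1]$, with probabilities measured in the Wasserstein distance, we prove the following.

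1. A graphical condition, weak smoothness, is necessary and sufficient for the optimal expected value to be computable. It is also necessary and sufficient for that value to depend continuously on the tables. Neither decomposability nor any form of recall is assumed.
2. Over any skeleton, the limiting values of perturbations of a network fill an interval. Its lower end is the value of the network. Its upper end is the value obtained when each decision observes all its ancestors.
3. Smooth stepwise-decomposable skeletons are weakly smooth. The converse holds for *lean* decompositions, whose tails contain nothing superfluous.

Thus smoothness, which was introduced for the sake of one algorithm, marks a limit for all algorithms. Earlier work gives sufficient conditions for continuity in particular models, together with individual counterexamples. We know of no earlier classification of skeletons.

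There are three parts. Part I gives an example, the definitions, and the theorems. Part II contains the proofs. Part III compares the results with earlier work and sums up.

# Part I: Continuous decision networks

Section 2 illustrates the phenomenon and section 3 fixes the setting. Section 4 defines weak smoothness and states the results.

## 2 Smoothness intuitively

Consider the umbrella problem, with arcs from `rain` to `forecast` and from `forecast` to the decision `umbrella`. Let `rain` be a fair bit, let `forecast` equal $a\cdot$`rain`, and let the utility be minus the distance between `umbrella` and `rain`. For $0\le a\le1$ all the tables are 1-Lipschitz. The optimal expected value is $-1/2$ when $a=0$ and is $0$ when $a>0$. No fixed accuracy in the tables separates the two cases.

This skeleton is not smooth. Reversing the first arc makes it smooth, but the new table for `rain` has Lipschitz constant at least $1/a$. So the two skeletons, interchangeable for finite frames, behave differently here.

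In general, a tiny change to a random node can write the values of its parents into its low-order digits. A decision can do the same deliberately. The question is whether nature's digits can reveal something useful that the decision makers could not have told one another.

## 3 Formal definitions

A *skeleton* $G$ is an acyclic directed graph whose $\nu$ nodes are divided into random, decision and value nodes. Value nodes have no children. All paths are directed. We write $\pi(x)$ for the parents of $x$ and $an(x)$ for its ancestors, with $x$ excluded. A subscript indicates a graph other than $G$.

A *network* $\mathcal N$ over $G$ gives each random or decision node a nonempty closed frame in $[0,1]$. It has a Borel conditional probability $P_x(\cdot\mid\beta)$ for each random node and a bounded Borel function $f_v(\beta)$ for each value node, where $\beta$ lists the values of the parents. These are its *tables*.

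A *policy* makes each decision a Borel function of its parents. We write $X_x$ for the value taken by node $x$, and $\mathbb E$ for expectation. The *optimal expected value* $E[\mathcal N]$ is the supremum, over policies, of the expected sum of the value nodes.

Suppose a skeleton $\Gamma$ differs from $G$ only in the arcs into decisions. Then $\mathcal N^\Gamma$ is the network over $\Gamma$ with the tables of $\mathcal N$, and its policies are *$\Gamma$-policies*. The skeleton $\Gamma^*$ gives each decision $d$ the parents $an_\Gamma(d)$. We call $\mathcal N^*=\mathcal N^{G^*}$ the *fully informed* network.

The Wasserstein distance $W$ between two distributions is the least expected distance under a coupling. For distributions on $[0,1]$ with quantile functions $q$ and $q'$, it equals $\int_0^1|q-q'|$. A network is *$L$-Lipschitz* if all its tables satisfy

$$W\big(P_x(\cdot\mid\beta),P_x(\cdot\mid\beta')\big)\le L\|\beta-\beta'\|_1,\qquad |f_v(\beta)-f_v(\beta')|\le L\|\beta-\beta'\|_1 .$$

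A *continuous network* is one whose frames are all $[0,1]$ and which is $L$-Lipschitz for some $L$.

A network $\mathcal N'$ over $G$ is an *$\varepsilon$-approximation* of $\mathcal N$ if

1. its frames are subsets of those of $\mathcal N$;
2. each action of $\mathcal N$ is within $\varepsilon$ of an action of $\mathcal N'$ at the same decision; and
3. at each parent configuration of $\mathcal N'$, corresponding tables differ by at most $\varepsilon$, in $W$ or in absolute value.

For networks with equal frames, $\rho(\mathcal N,\mathcal N')$ denotes the least such $\varepsilon$.

A *program* for a continuous network consists of an integer Lipschitz constant and an algorithm that approximates any table, at any rational $\beta$, to any requested accuracy. It returns distributions as finite lists of rational atoms and weights. A network that has a program is *computable*.

A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals. Every open interval contains lower semicomputable numbers that are not computable.

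## 4 Weakly smooth decision networks

A graph $\Gamma$ *demands* an arc $y\to d$ into a decision $d$ if

1. $y\in an(d)$;
2. $\Gamma$ contains a path $P$ from $y$ and a path $Q$ from $d$ that end at the same value node; and
3. no node of $P$ after $y$ lies in $an(d)\cup\{d\}$.

The ancestors in this definition are always those of $G$.

> **Procedure DEMAND**
>
> - Input: a skeleton $G$.
> - Output: its *demand graph* $H$.
>
> 1. Let $H_0$ be $G$ with all arcs into decisions deleted.
> 2. While $H_{t-1}$ demands an arc $y_t\to d_t$ that it lacks, add this arc to obtain $H_t$.
> 3. Return the last graph.

Adding arcs never cancels a demand, so $H$ does not depend on the order of additions. It is a subgraph of $G^*$, though not necessarily of $G$. There are at most $\nu^2$ additions, each found by reachability tests.

A *source* of $d$ in $\Gamma$ is a random node with a $\Gamma$-path to $d$ whose other nodes are all decisions. Let $O_\Gamma(d)$ be the set of sources. Under a $\Gamma$-policy, the action of $d$ is a function of the values of $O_\Gamma(d)$.

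We call $G$ *weakly smooth* if

$$O_H(d)\subseteq O_G(d)\quad\text{for every decision } d .$$

For example, let two decisions observe separate random roots, and let one value node depend on all four. This skeleton is weakly smooth but not stepwise-decomposable. The skeleton $x\to d_1\to d_2\to v\leftarrow x$ is also weakly smooth, although $H$ contains the new arc $x\to d_2$. It ceases to be weakly smooth if a random node is inserted between $d_1$ and $d_2$.

**Theorem 1** *For any skeleton $G$, the following are equivalent.*

*(a) $G$ is weakly smooth.*

*(b) For all continuous networks $\mathcal N,\mathcal N'$ over $G$, with $\mathcal N$ $L$-Lipschitz,*
$$|E[\mathcal N]-E[\mathcal N']|\le \nu(1+L)^\nu\rho(\mathcal N,\mathcal N').$$

*(c) For every $L$, the optimal expected value is $\rho$-continuous on the $L$-Lipschitz continuous networks over $G$.*

*(d) Some algorithm, given a program for a continuous network over $G$, approximates its optimal expected value to any requested accuracy.*

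*(e) Every computable continuous network over $G$ has a computable optimal expected value.*

*If these fail, then every lower semicomputable number in some nonempty open interval is the optimal expected value of a computable continuous network over $G$.*

**Theorem 2** *Let $\mathcal N$ be an $L$-Lipschitz continuous network over any skeleton. The numbers that occur as $\lim_j E[\mathcal N_j]$ with $\rho(\mathcal N,\mathcal N_j)\to0$ are exactly the points of the interval $\big[E[\mathcal N],E[\mathcal N^*]\big]$. Each occurs for a sequence of $(2L+1)$-Lipschitz networks.*

The relationship with smoothness is Theorem 3, in section 9.

# Part II: Evaluating continuous decision networks

Section 5 shows that fully informed networks can always be evaluated. Section 6 shows that full information is worth nothing over a weakly smooth skeleton. Section 7 makes it worth something over every other skeleton, and section 8 delivers it by a small perturbation. Section 9 returns to stepwise-decomposable networks.

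## 5 Fully informed networks

Let $q_x(\beta,\cdot)$ be the quantile function of $P_x(\cdot\mid\beta)$. A network can be run by drawing independent uniform variables $u_x$ and putting $X_x=q_x(X_{\pi(x)},u_x)$ at each random node. A *noise policy for $\Gamma$* makes each decision $d$ a Borel function of the $u_x$ with $x\in an_\Gamma(d)$.

**Lemma 1** *The supremum of the expected value over noise policies for $\Gamma$ is $E[\mathcal N^{\Gamma^*}]$.*

**Proof:** By substitution, a $\Gamma^*$-policy is a noise policy.

For the converse we use the distributional transform (Rüschendorf 2009). Suppose $Z$ has distribution function $F$ and quantile function $q$, and $\omega$ is an independent uniform variable. Then $\tilde u=F(Z-)+\omega\,(F(Z)-F(Z-))$ is uniform, and $Z=q(\tilde u)$ almost surely.

Draw independent uniform variables $\omega_x$, known to all decisions. A decision that sees $X_x$ and $X_{\pi(x)}$ can compute the transform $\tilde u_x$ of $X_x$ under $P_x(\cdot\mid X_{\pi(x)})$. Let each decision apply the given noise policy to these numbers. In a topological order, each $\tilde u_x$ is uniform given all earlier nodes and their $\omega$'s. So the run has the same law as under the noise policy. By Fubini's theorem, some fixed choice of the $\omega_x$ does at least as well, and this choice gives a $\Gamma^*$-policy. □

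**Lemma 2** *If $\mathcal N'$ is an $\varepsilon$-approximation of an $L$-Lipschitz network $\mathcal N$, then*
$$|E[\mathcal N^*]-E[\mathcal N'^*]|\le\nu(1+L)^\nu\varepsilon .$$

**Proof:** For a noise policy of either network, the other has a noise policy whose actions differ by at most $\varepsilon$. Run the two on the same noise, and put $\eta_x=\mathbb E|X_x-X'_x|$. The noise of a random node is independent of its parents in both runs. Hence every node satisfies

$$\eta_x\le\varepsilon+L\sum_{y\in\pi(x)}\eta_y. \tag{1}$$

The partial sums of the $\eta_x$ in a topological order obey $s_j\le(1+L)s_{j-1}+\varepsilon$. Thus $s_\nu\le\nu(1+L)^\nu\varepsilon$, and Lemma 1 completes the proof. □

**Lemma 3** *Let $\mathcal N$ be a continuous network.*

1. *The supremum defining $E[\mathcal N]$ may be restricted to continuous policies.*
2. *Suppose a policy $\delta$ is continuous, policies $\delta^j$ converge uniformly to $\delta$, and $\rho(\mathcal N,\mathcal N_j)\to0$. Then the expected value of $\delta^j$ in $\mathcal N_j$ tends to that of $\delta$ in $\mathcal N$.*

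**Proof:** Fix a policy and $\eta>0$. By Lusin's theorem, each decision function agrees with a continuous one except on a set that its parents enter with probability at most $\eta$. On common noise, the two runs then coincide with probability at least $1-\nu\eta$. This proves the first statement.

For the second, use common noise and show that each node converges in mean, in topological order. At random and value nodes use (1). At decisions use the uniform continuity of $\delta$. □

Let $G^\circ$ give each decision $d$ the parents $O_G(d)$, and write $\mathcal N^\circ$ for $\mathcal N^{G^\circ}$. The next lemma uses signalling in low-order digits, an idea that goes back to Bismut (1973).

**Lemma 4** *If $\mathcal N$ is continuous, then $E[\mathcal N]=E[\mathcal N^\circ]$.*

**Proof:** Substitution gives $E[\mathcal N]\le E[\mathcal N^\circ]$. Conversely, let $\delta$ be a continuous $G^\circ$-policy. For each $d$, choose a Borel injection $\iota_d:[0,1]^{O_G(d)}\to[0,1)$ with a Borel left inverse, and put

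$$\delta^j_d=\frac{\min(\lfloor j\delta_d\rfloor,\,j-1)+\iota_d}{j}.$$

This action is within $1/j$ of $\delta_d$, and it determines the values of the sources of $d$. Every source of $d$ is a parent of $d$ or a source of a decision parent. So $\delta^j$ can be carried out as a $G$-policy. Now apply Lemma 3 to $\mathcal N^\circ$. □

## 6 Evaluating weakly smooth networks

We show that the demanded arcs carry everything of value in the fully informed network. Without decomposability, the other arcs have to be removed from several decisions at once.

Since $H$ contains all the arcs it demands, it has the following property.

> **(A)** Let $y\in an(d)$, and let $R$ be an $H$-path from $y$ to a value node that is an $H$-descendant of $d$. Then $y\in an_H(d)$. If $y\notin\pi_H(d)$, the second node of $R$ also lies in $an_H(d)$.

Indeed, the last node of $R$ in $an(d)\cup\{d\}$ is either $d$ or the tail of a demanded arc into $d$.

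**Proposition 1** *For every network, $E[\mathcal N^H]=E[\mathcal N^*]$.*

**Proof:** Since $H\subseteq G^*$, we need only show $E[\mathcal N^*]\le E[\mathcal N^{H^*}]\le E[\mathcal N^H]$. Below, "reaches" refers to $H$-paths, and a node reaches itself.

*Step 1: from $G^*$ to $H^*$.* Take a noise policy for $G$ and a random node $y$. Let $K$ be the set of decisions $d$ with $y\in an(d)\setminus an_H(d)$, and let $V$ be the set of value nodes they reach. By (A), $y$ does not reach $V$.

Under a noise policy, a value node is a function of the noises and actions of the nodes that have $H_0$-paths to it. A decision that reaches $V$ and may use $u_y$ must lie in $K$, since otherwise $y$ would reach $V$. Hence the sum over $V$ depends on $u_y$ only through the actions of $K$. These actions affect no other value node.

By Fubini's theorem, we may replace $u_y$ by a suitable constant in the decision functions of $K$ without loss. Doing this for every $y$ gives a noise policy for $H$. Lemma 1 yields the first inequality.

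*Step 2: clusters.* Call $y\to d$ a *surplus arc* if $y\in an_H(d)\setminus\pi_H(d)$. Such a $d$ has a demanded arc, so it reaches a value node. Two decisions are *linked* if they reach a common value node.

The *cluster* of a surplus arc $y\to d$ is the connected component of $d$, under linking, among the decisions $d'$ for which $y\to d'$ is surplus. For a cluster $K$, let $V_K$ be the set of value nodes it reaches, and let $A_K=\bigcap_{d\in K}an_H(d)$.

> **(B)** Let $K$ be the cluster of a surplus arc from $y$. If $y\to z$ is in $H$ and $z$ reaches $V_K$, then $z\in A_K$.

To see this, note that (A) puts $z$ in $an_H(d)$ for some $d\in K$. Then $z$ reaches every value node that $d$ reaches. So (A) applies to each member of $K$ linked to $d$, and in turn to all of $K$.

*Step 3: resampling.* Consider a $\Gamma$-policy, where $\Gamma$ is $H$ plus a nonempty set of surplus arcs. The graphs $\Gamma$ and $H$ have the same ancestor relation. Choose a surplus arc $y\to d_0$ of $\Gamma$ whose cluster $K$ is as large as possible, and write $A=A_K$ and $V=V_K$.

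Let $Z$ be the set of nodes outside $A$ that reach $V$. It contains $K$, and the $\Gamma$-parents of its nodes lie in $Z\cup A$. Let $B$ be the set of nodes of $A$ with a $\Gamma$-arc into $Z\setminus K$.

Define $\Phi(\xi,\alpha)$ as the expected sum over $V$ when we generate the nodes of $Z$ as follows. Members of $Z\setminus K$ read the configuration $\xi$ for their parents in $B$. Members of $K$ read the configuration $\alpha$ for their parents in $A$. Since $A$ contains the ancestors of its members, $X_A$ is independent of the noise in $Z$. So the present expected sum over $V$ is $\mathbb E\,\Phi(X_B,X_A)$.

Sampling from a regular conditional distribution gives a Borel map $\sigma$ such that $(X_B,\sigma(X_B,\omega))$ has the law of $(X_B,X_A)$, where $\omega$ is independent and uniform. For some fixed $\omega$, therefore,

$$\mathbb E\,\Phi\big(X_B,\sigma(X_B,\omega)\big)\ge\mathbb E\,\Phi(X_B,X_A).$$

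Let the members of $K$ read $\sigma(X_B,\omega)$ in place of $X_A$. They reach neither $A$ nor any value node outside $V$, so the new policy is at least as good. It is a $\Gamma'$-policy, where $\Gamma'$ is obtained by deleting the surplus arcs from $A$ to $K$ and then adding all arcs from $B$ to $K$.

*Step 4: termination.* We first show that every $b\in B$ is an $H$-parent of some member of $K$. Otherwise all arcs from $b$ to $K$ are surplus, and they share a cluster $K'\supseteq K$. Take a $\Gamma$-arc $b\to z$ with $z\in Z\setminus K$.

- If this arc is in $H$, then (B) gives $z\in A_{K'}\subseteq A$, which is false.
- If it is surplus, then $z$ is linked to a member of $K$. Its cluster is then $K'$, which contains $K\cup\{z\}$. This contradicts the choice of $K$.

In particular $y\notin B$, so $\Gamma'$ lacks $y\to d_0$.

Now let $b\to d$ be surplus, with $b\in B$ and $d\in K$, and let $K'$ be its cluster. We show that $K'\subsetneq K$. Follow a chain of links in $K$ from $d$ up to the first decision $d_1$ that has $b$ as an $H$-parent. Its predecessor on the chain lies in $K'$, so (B) gives $d_1\in A_{K'}$. Hence $d_1\notin K'$, and $y$ is an $H$-ancestor of every member of $K'$.

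If $K'\not\subseteq K$, then some $d'\in K'\setminus K$ is linked to a member of $K$. The arc $y\to d'$ cannot be surplus, so it is in $H$. By (B), $d'\in A$. Then $d'$ and $d_1$ are ancestors of each other, which is impossible. Thus $K'\subseteq K\setminus\{d_1\}$.

So Step 3 removes an arc whose cluster has maximum size, and it introduces only arcs with smaller clusters. Starting at $H^*$, finitely many repetitions lead to $H$. □

**Corollary 1** *If $G$ is weakly smooth and $\mathcal N$ is continuous, then $E[\mathcal N]=E[\mathcal N^*]$.*

**Proof:** An $H$-policy makes each $d$ a function of $O_H(d)\subseteq O_G(d)$. By Proposition 1 and Lemma 4,
$$E[\mathcal N^*]=E[\mathcal N^H]\le E[\mathcal N^\circ]=E[\mathcal N]\le E[\mathcal N^*].\qquad\square$$

Corollary 1 and Lemma 2 justify the following procedure.

> **Procedure C-EVALUATE**
>
> - Input: a program, with Lipschitz constant $L$, for a continuous network $\mathcal N$ over a weakly smooth skeleton, and a rational $\varepsilon>0$.
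> - Output: $E[\mathcal N]$ to within $\varepsilon$.
>
> 1. Choose $n\ge2\nu(1+L)^\nu/\varepsilon$, and replace each frame by $\{0,1/n,\dots,1\}$.
> 2. Compute the tables on this grid to within $1/n$, and round the atoms to the grid. This gives a finite $2/n$-approximation $\mathcal N'$.
> 3. Compute $E[\mathcal N'^*]$ by enumerating policies, and return it.

## 7 A network in which information is missing

Put $J_k=[k/n,(k+\frac12)/n]$ for $0\le k<n$. A continuous network is *granular* if, for some $n$,

1. its random nodes always take values in $\{0,1/n,\dots,(n-1)/n\}$; and
2. no table changes when the value of a random parent moves within some $J_k$.

Such a network leaves the low-order digits of its random nodes unused.

**Proposition 2** *If $G$ is not weakly smooth, there is a computable granular network $\mathcal M$ over $G$ with $E[\mathcal M]<E[\mathcal M^*]=0$.*

**Proof:** Let DEMAND add the arcs $y_t\to d_t$ for $1\le t\le\tau$. Let $P_t$ and $Q_t$ be paths of $H_{t-1}$ that witness the $t$-th demand, and let $v_t$ be their common end. We make $v_t$ check that $d_t$ reports the contents of $y_t$.

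*Contents.* A *trace* is an $H$-path that starts at a random node and contains no value node. A single random node is a trace. Let $I$ be the number of traces. Each random or decision node stores one number $c(p)\in[0,1]$ for each trace $p$ that ends there. Juxtaposition denotes the extension of a path.

A decision chooses its numbers. A random node $x$ tosses a fair coin $e_x\in\{0,1\}$ and stores

$$c(x)=e_x,\qquad c(px)=e_x\,\mathrm{round}(c(p)).$$

Here round is mean-preserving random rounding to an adjacent multiple of $1/m$. The integer $m$ is chosen below. For a trace $p$ that ends at a parent of a value node $v$, write $c(pv)=c(p)$.

*Value functions.* For a path $R$, let $e(R)$ be the product of the coins of its random nodes, not counting its first node. If there is such a random node, let $R^\flat$ be the final segment of $R$ that starts at the earliest one. If there is none, put $c(R^\flat)=1$.

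For a trace $p$ ending at $y_t$, let $p^+$ be its extension by $y_t\to d_t$. For each $t$ and each such $p$, the node $v_t$ charges the penalty

$$\big|\,c(pP_t)\,c(Q_t^\flat)-c(p^+Q_t)\,c(P_t^\flat)\,\big|. \tag{2}$$

All four numbers are available from the parents of $v_t$. Each value function is minus the sum of its penalties.

*Frames.* A random node can store only finitely many vectors. Choose $n$ large enough to represent the $k$-th of them by $k/n$. Decode by a piecewise linear map that is constant on every $J_k$. Decode the action of a decision by a piecewise linear curve through all vertices of its cube of contents. Take these maps to have rational data, and let all tables read their parents through them. The resulting network $\mathcal M$ is computable and granular.

*The fully informed value.* In $\mathcal M^*$, each $d_t$ can copy, so that $c(p^+)=c(p)$. All stored numbers are then 0 or 1, and both products in (2) equal $c(p)e(P_t)e(Q_t)$. Hence $E[\mathcal M^*]=0$.

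*Small loss forces accurate copying.* Take a $G$-policy with expected value $-\ell$. Define the random variables

$$\Delta_t=\sum_{p\text{ ending at }y_t}|c(p^+)-c(p)|,\qquad S_t=\frac{\nu}{m}+\Delta_1+\dots+\Delta_{t-1}.$$

Along a path, a random node introduces an error of at most $1/m$, and the arc $y_s\to d_s$ introduces at most $\Delta_s$. So every path $R$ of $H_{t-1}$ that extends a trace $p$ satisfies

$$|c(pR)-c(p)e(R)|\le S_t. \tag{3}$$

Apply (3) to each of the four factors in (2). The penalty is then at least

$$e(P_t)e(Q_t)\,|c(p^+)-c(p)|-4S_t .$$

The coins in $e(P_t)e(Q_t)$ belong to nodes outside $an(d_t)$. They are therefore independent of $\Delta_t$, and they all equal 1 with probability at least $2^{-\nu}$. Summing over $p$ gives

$$\ell\ge2^{-\nu}\,\mathbb E\Delta_t-4I\,\mathbb ES_t .$$

It follows that $\ell+\mathbb ES_{t+1}\le(1+2^{\nu+2}I)(\ell+\mathbb ES_t)$. With $\kappa=(1+2^{\nu+2}I)^\tau$, we obtain

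$$\mathbb ES_{\tau+1}\le\kappa\,(\ell+\nu/m). \tag{4}$$

*Accurate copying is impossible.* Choose $d$ and $z\in O_H(d)\setminus O_G(d)$. Let $p$ be a trace from $z$ to $d$ whose other nodes are decisions. By (3), $|c(p)-e_z|\le S_{\tau+1}$.

Consider the event that all coins except $e_z$ are 0. On this event every node of $O_G(d)$ stores the zero vector, so $d$ takes one fixed action. The coin $e_z$ is still fair. Hence $\mathbb E|c(p)-e_z|\ge2^{-\nu}$, and (4) gives

$$\ell\ge2^{-\nu}/\kappa-\nu/m .$$

Since $\kappa$ does not depend on $m$, a large $m$ makes this a positive lower bound for all $G$-policies. □

## 8 Perturbing a network

Let $\mathcal M$ be granular and $L$-Lipschitz. To the arcs $y\to x$ into random nodes, attach square roots $b_{yx}$ of distinct primes. For each random node $x$, choose an integer $B_x\ge1+\sum_yb_{yx}$ and put

$$\lambda_x(\beta)=\frac{1+\sum_{y\in\pi(x)}b_{yx}\beta_y}{B_x}.$$

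Let $\mu$ be a distribution on the rationals in $[0,1]$. The network $\mathcal M_\mu$ has the value functions of $\mathcal M$. Its random node $x$ draws a *state* $Y_x$ from its table in $\mathcal M$, draws an independent *amplitude* $a_x$ from $\mu$, and takes the value

$$X_x=Y_x+\frac{a_x\,\lambda_x(X_{\pi(x)})}{2n}.$$

This is an $(L+1)$-Lipschitz continuous network, and

$$\rho(\mathcal M_\mu,\mathcal M_{\mu'})\le W(\mu,\mu'). \tag{5}$$

When $\mu$ is the point mass at $a$, we write $\mathcal M_a$. Thus $\mathcal M_0=\mathcal M$. The next proposition says that only the probability of a nonzero amplitude matters.

**Proposition 3** *There is a continuous function $\psi$ on $[0,1]$ such that $E[\mathcal M_\mu]=\psi(\theta)$ for every $\mu$, where $\theta=\mu((0,1])$. Moreover $\psi(0)=E[\mathcal M]$ and $\psi(1)=E[\mathcal M^*]$. If $\mathcal M$ is computable, so is $\psi$.*

**Proof:** We define an auxiliary problem. Run $\mathcal M$, and declare each random node *open* independently with probability $\theta$. The *view* of a random node consists of its state, whether it is open, and, if it is open, the views of its parents. The view of a decision is the list of its parents' views. Each decision chooses its action as a function of its view.

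There are finitely many views, so an auxiliary policy is a point of a finite-dimensional cube. Its expected value is a finite sum, over states and sets of open nodes, and is jointly Lipschitz in the policy and $\theta$. Let $\psi(\theta)$ be the maximum over the cube. Then $\psi$ is continuous. When $\theta=1$, a decision's view amounts to the states of all its random ancestors, so $\psi(1)=E[\mathcal M^*]$.

If $\mathcal M$ is computable, so is the probability of each state, since the states are $1/n$ apart. A grid search over the cube then computes $\psi$.

It remains to prove $E[\mathcal M_\mu]=\psi(\theta)$, which includes the claim about $\psi(0)$. Call $x$ open in $\mathcal M_\mu$ when $a_x>0$. By granularity, the tables of $\mathcal M$ do not distinguish $X_x$ from $Y_x$.

*Upper bound.* Write $a_x=o_xa'_x$, where $o_x$ indicates openness, $a'_x>0$, and all these variables are independent. Fix a $G$-policy and condition on all the $a'_x$. By induction, the value of each random or decision node is a function of its view. The policy thus induces an auxiliary policy, and its conditional expected value is at most $\psi(\theta)$.

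*Lower bound.* Perturb an optimal auxiliary policy so that each decision assigns distinct rational actions to distinct views. The loss can be made arbitrarily small. Use these actions in $\mathcal M_\mu$. We claim that the value of each random or decision node determines its view.

For decisions this holds by construction. For a random node $x$, the value $X_x$ determines $Y_x$, and hence the number

$$a_x+\sum_{y\in\pi(x)}b_{yx}\,a_xX_y. \tag{6}$$

Let $F$ be the field generated by the roots attached to arcs into nodes before $x$ in a topological order. All possible values of the parents of $x$ lie in $F$. The square roots of $k$ distinct primes generate an extension of $\mathbb Q$ of degree $2^k$ (Besicovitch 1940). So $1$ and the $b_{yx}$, for $y\in\pi(x)$, are linearly independent over $F$.

Therefore (6) determines $a_x$ and every $a_xX_y$. It shows whether $x$ is open and, if so, gives the values of its parents. The claim follows by induction.

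Each decision can thus recover its view from its parents. Their possible values form a countable set, so this defines a Borel $G$-policy. □

**Proof of Theorem 1:** Corollary 1 and Lemma 2 show that (a) implies (b), and C-EVALUATE shows that (a) implies (d). Clearly (b) implies (c) and (d) implies (e).

Suppose (a) fails, and take $\mathcal M$ from Proposition 2. The networks $\mathcal M_{1/j}$ share a Lipschitz constant and converge to $\mathcal M$ by (5). Each has optimal expected value $\psi(1)=0>E[\mathcal M]$. So (c) fails.

Now let $r\in(E[\mathcal M],0)$ be lower semicomputable, and let $\theta$ be the least solution of $\psi(\theta)=r$. A rational $s\in[0,1]$ satisfies $s<\theta$ exactly when $\max_{[0,s]}\psi<r$. This maximum is computable, so the inequality can be verified in finite time whenever it holds. Hence $\theta$ is the limit of a computable nondecreasing sequence of rationals $\theta_t$, with $\theta_0=0$.

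Let $\mu$ put mass $\theta_t-\theta_{t-1}$ at $2^{-t}$ for $t\ge1$, and mass $1-\theta$ at 0. Moving the atoms with $t>k$ to 0 gives a finite rational distribution, computable from $k$, within $2^{-k}$ of $\mu$. By (5), $\mathcal M_\mu$ is computable. Its optimal expected value is $\psi(\theta)=r$. This proves the last assertion, and an uncomputable $r$ refutes (e). □

**Proof of Theorem 2:** Suppose $\rho(\mathcal N,\mathcal N_j)\to0$. Lemma 3 gives $\liminf E[\mathcal N_j]\ge E[\mathcal N]$. Lemma 2 gives $E[\mathcal N_j]\le E[\mathcal N_j^*]\to E[\mathcal N^*]$. So all limits lie in the interval.

To reach its upper end, let $g_n$ equal $k/n$ on each $J_k$, equal 1 at 1, and be linear in between. This map is 2-Lipschitz and moves points by at most $1/(2n)$. Form $\mathcal M^n$ from $\mathcal N$ by two changes:

1. all tables read their random parents through $g_n$;
2. the output $z$ of each random node is replaced by the mean-preserving random rounding of $\min(z,1-1/n)$ to an adjacent multiple of $1/n$.

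The rounding is stochastically monotone and preserves means, so it does not increase $W$. Thus $\mathcal M^n$ is granular and $2L$-Lipschitz, and it converges to $\mathcal N$. The networks $\mathcal N_n=(\mathcal M^n)_{1/n}$ are $(2L+1)$-Lipschitz and also converge to $\mathcal N$. By Proposition 3 and Lemma 2,

$$E[\mathcal N_n]=E[(\mathcal M^n)^*]\longrightarrow E[\mathcal N^*].$$

Finally, mix the tables of $\mathcal N$ and $\mathcal N_n$ with weights $1-s$ and $s$. The mixture is $(2L+1)$-Lipschitz and lies within $\rho(\mathcal N,\mathcal N_n)$ of $\mathcal N$. Changing $s$ by $h$ changes each conditional probability by at most $|h|$ in total variation, and each value function by $O(|h|)$. So the optimal expected value is continuous in $s$. For large $n$, it passes through any given point of $[E[\mathcal N],E[\mathcal N^*])$. □

## 9 Stepwise-decomposable networks

We recall the terms of Zhang, Qi and Poole. The *moral graph* joins nodes that are adjacent or share a child. The *downstream set* of a decision $d$ is its component in the moral graph after $\pi(d)$ is deleted. The decision is a *candidate* if this set contains no other decision and no parent of another decision. The *body* is obtained by deleting the downstream set and adding a value node with parents $\pi(d)$.

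A *decomposition* is a sequence $G=G_1,G_2,\dots$ that ends with no decisions, in which $G_{i+1}$ is the body of $G_i$ at a candidate $d_i$. Let $T_i$ be the downstream set at step $i$. The step is *smooth* if no arc leads from $T_i$ to $\pi(d_i)$, and the decomposition is smooth if all its steps are. At a smooth step no arc leaves $T_i$, so the surviving nodes keep their parents and ancestors.

We call a decomposition *lean* if, in each $G_i$,

1. every node of $T_i$ is, or is an ancestor of, a value node descended from $d_i$; and
2. every parent of $d_i$ has a moral neighbour in $T_i\setminus\{d_i\}$.

These conditions exclude nodes and observations that are plainly irrelevant to $d_i$.

**Theorem 3**

1. *If $G$ has a smooth decomposition, then $H\subseteq G$, so $G$ is weakly smooth. In this case $|E[\mathcal N]-E[\mathcal N']|\le\nu(1+L)^\nu\varepsilon$ for every $L$-Lipschitz network $\mathcal N$ over $G$, whatever its frames, and every $\varepsilon$-approximation $\mathcal N'$.*
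2. *If $G$ has a lean decomposition that is not smooth, then $G$ is not weakly smooth.*

**Proof:** For the inclusion $H\subseteq G$, it suffices to show that $G$ demands only its own arcs. Let $P$ and $Q$ witness a demand for $y\to d_i$ in $G$.

Carry these paths through each step $j<i$, which both $y$ and $d_i$ survive. If their common end is outside $T_j$, neither path meets $T_j$. Otherwise each enters $T_j$ from a parent of $d_j$. Cut each path there and end it at the new value node.

We obtain paths in $G_i$ with a common end, whose nodes other than $y$ avoid $\pi(d_i)$. These nodes lie in $T_i$. If $y\notin\pi(d_i)$, then $y\in T_i$ too. A path from $y$ to $d_i$ would then leave $T_i$, contradicting smoothness. So $H\subseteq G$.

By Proposition 1, every network over $G$ now has the value of its fully informed version. Lemma 2 gives the bound.

For the second statement, let $i$ be the first step that is not smooth. For $j\le i$, call $y\in an(d_j)$ an *exit* at step $j$ if it has a child in $T_j\setminus(an(d_j)\cup\{d_j\})$.

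*For $j<i$, every parent $y$ of $d_j$ is an exit.* By leanness, $y$ has a moral neighbour $z\in T_j\setminus\{d_j\}$. No arc leaves $T_j$. So either $y\to z$, or $y$ and $z$ share a child in $T_j$. That child is not $d_j$, because $z\notin\pi(d_j)$. By smoothness, $T_j$ contains no ancestor of $d_j$. Hence $y$ is an exit.

*For $j\le i$, every exit $y$ at step $j$ has $y\to d_j$ in $H$.* We use induction on $j$. Leanness gives a path from $y$, through the child just specified, and a path from $d_j$, to a common value node of $G_j$. After their first nodes, both paths lie in $T_j\setminus(an(d_j)\cup\{d_j\})$. So they contain no arc into a decision.

If their common end was created at a step $l<j$, replace it in both paths by a path inside $T_l$ from $d_l$ to a value node of $G_l$. Such a path exists by leanness. Repeat until the end is a value node of $G$. The added nodes are outside $an(d_j)\cup\{d_j\}$. The only arcs into decisions that we have used are arcs of $G$ into various $d_l$ with $l<j$, and these are in $H$ by induction. Thus $H$ demands $y\to d_j$.

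*Some exit at step $i$ lies in $T_i$.* Since this step is not smooth, $T_i$ meets $an(d_i)$. The set $T_i$ is connected in the moral graph and contains $d_i$. So a moral edge joins some $y\in T_i\cap an(d_i)$ to some $z\in T_i\setminus an(d_i)$. The arc $z\to y$ is impossible, so $y$ has a child $w$ that is $z$ or a child of $z$. Then $w\notin an(d_i)$, whence $w\in T_i$. Also $w\ne d_i$, because $y\notin\pi(d_i)$. So $y$ is an exit.

Since $d_i$ is a candidate, this $y$ is a random node and is a parent of no decision of $G_i$. All ancestors of $d_i$ are present in $G_i$ with their original parents. Therefore $y\in O_H(d_i)\setminus O_G(d_i)$. □

So a smooth stepwise-decomposable Lipschitz network can be discretized and passed to EVALUATE, with a guaranteed error. If a lean decomposition has even one non-smooth step, no algorithm approximates the values of all computable continuous networks over that skeleton.

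# Part III: Related work and Summary

## 10 Related work

The closest results concern the dependence of optimal costs on the model in stochastic control. For one decision maker, Yüksel and Linder (2012) show that the optimal cost is continuous in the observation channel under total variation, but in general only semicontinuous under weak convergence. Hogeboom-Burr and Yüksel (2021) give corresponding results for single-stage teams. Kara and Yüksel (2020) prove continuity in the transition law for fully observed processes, and for partially observed ones whose channel is continuous in total variation. They also give counterexamples when their hypotheses are dropped.

The example of section 2 and the use of Lusin's theorem in Lemma 3 belong to this line of work. Those papers fix the form of the model and seek conditions on its distributions. Theorem 1 instead classifies all skeletons, and Theorem 2 replaces semicontinuity by the exact set of limiting values.

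Ackerman, Freer and Roy (2019) construct computable joint distributions whose conditional distributions are uncomputable. This already shows that arc reversal cannot be carried out in general, and we borrow their idea of hiding an enumeration at ever smaller scales. Their result leaves open which skeletons could be evaluated by other means. Theorem 1 answers that question in our setting.

Fully informed networks have partially nested information in the sense of Ho and Chu (1972). The transfer of policies along a coupling in Lemma 2 is in the spirit of Pflug and Pichler (2012). Proposition 1 builds on Blackwell's (1964) principle of irrelevant information and on conditioning on common information (Nayyar, Mahajan and Teneketzis 2013). Sound rules for deleting observations are given by Lauritzen and Nilsson (2001), Mahajan and Tatikonda (2015), and Lee and Bareinboim (2020).

Van Merwijk, Carey and Everitt (2022) give a complete criterion for the value of a chance observation in soluble diagrams. Carey, Lee and Evans (2024) obtain partial results without solubility. Both force intermediate decisions to relay information, as Proposition 2 does. We do not settle their general question about a single observation. We need no solubility because we compare with the fully informed network, where each report can be checked using coins outside the reporting decision's ancestors.

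## 11 Summary

We have studied Lipschitz decision networks on $[0,1]$ whose conditional probabilities are known in the Wasserstein distance.

First, the optimal expected value is computable over a skeleton, and depends continuously on the tables, exactly when the skeleton is weakly smooth. Second, the limiting values of perturbations of any such network form the interval from its own value to its fully informed value. Third, for lean stepwise decompositions the dividing line is precisely the smoothness of Zhang, Qi and Poole.

The results concern the optimal expected value, and not the existence or computation of an optimal policy. The lower bounds do not cover stronger descriptions of a network, such as computable densities. The dichotomy also uses continuous decision frames. When some decisions have finite frames, Proposition 1 and the first part of Theorem 3 still apply, but we leave the full classification open.
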